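# Sparse Linear Bandits under Compatibility Alone: Regret $s_0^{2/5}T^{3/5}$ in Polynomial Time and a Matching Computational Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ cooperating agents in a $d$-dimensional contextual linear bandit with an $s_0$-sparse parameter. Efficient algorithms with $\sqrt T$ regret rely on symmetry, margin, density or minimum-signal conditions, in addition to the compatibility condition that suffices for the offline Lasso. Under compatibility alone, the known efficient rate is $T^{2/3}$. We give a polynomial-time algorithm with no thresholding and $\mathcal O(\log T)$ synchronization rounds whose group regret is $\tilde{\mathcal O}(\min\{s_0^{2/5}n^{3/5},n^{3/4}\}+N)$, where $n=NT$. We then show that this rate is optimal in polynomial time, conditionally on average-case hardness, although exhaustive search attains $\tilde{\mathcal O}(\sqrt{s_0n})$. For $s_0\ge n^{1/6}$, the matching lower bound follows from a published assumption on negative-spike sparse PCA. For every polynomial sparsity level, it follows from the hardness of a new planted problem, for which we prove an unconditional lower bound against functions of low coordinate degree.

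## 1 Introduction

Recommendation and personalization systems describe their actions by many features, few of which affect the reward. The sparse contextual linear bandit models this situation. The goal is an efficient algorithm whose regret depends only logarithmically on the number of features and, when several agents face the same environment, improves with their number.

In offline regression, the Lasso needs only the compatibility condition. The bandit literature assumes considerably more. For example, Barghi, Cheng and Maghsudi [5] give a cooperative algorithm with regret of order $s_0\log d+s_0\sqrt T$ per agent. They also assume relaxed symmetry, balanced covariance and sparse positive definiteness, and their support recovery argument needs every nonzero coefficient to exceed a threshold. Their leading term does not decrease with $N$, and they leave the removal of the threshold open.

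Such conditions ensure that the arms with high reward are also informative. We ask what an efficient learner can achieve when the informative arms may be costly. In the summary below, $n=NT$, and the number of arms and the compatibility constant are fixed.

- **The CRL Algorithm:** The Cooperative Recentered Lasso has group regret $\tilde{\mathcal O}(\min\{s_0^{2/5}n^{3/5},n^{3/4}\}+N)$ under boundedness and compatibility (Theorem 1). To our knowledge, it is the first efficient algorithm to beat the exponent $2/3$ under these assumptions, even for one agent.

- **A Matching Computational Barrier:** Under the negative-spike sparse PCA assumption of [8], no polynomial-time algorithm improves this rate by a polynomial factor when $s_0\ge n^{1/6}$ (Theorem 2). The same theorem separates efficient from inefficient algorithms for every $s_0=n^\sigma$ with $0<\sigma<1/2$.

- **All Sparsity Levels:** Under a new hardness hypothesis, the rate is optimal for every $s_0=n^\sigma$ (Theorem 3). In particular, regret $\mathrm{poly}(s_0,\log d)\,n^{3/5-\epsilon}$ is then impossible in polynomial time. Theorem 4 gives unconditional evidence for this hypothesis.

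### 1.1 Related Works

One line of work obtains $\sqrt T$ or smaller regret from additional structure. The conditions used include relaxed symmetry with balanced covariance [4, 5, 19], bounded densities [20], and a margin together with compatibility on optimal arms [7, 16]. Kim and Paik [15] obtain $\tilde{\mathcal O}(s_0\sqrt T)$ from a compatibility condition, but their noise level must vanish at rate $(\log T/T)^{1/4}$. Without such conditions, explore-then-commit gives order $T^{2/3}$ [12, 17]. This exponent is optimal for very large action sets [12]. With $K$ arms, regression-oracle methods [11, 22] give $\tilde{\mathcal O}(\sqrt{Ks_0T})$, but their oracle searches over supports. The communication cost of cooperative linear bandits is studied in [3, 21].

A second line concerns the hardness of sparse regression. Zhang, Wainwright and Jordan treat estimators with sparse output [24] and estimators with separable penalties [25]. Buhai, Ding and Tiegel [8] and Kelner, Koehler, Meka and Rohatgi [14] derive a quadratic sample gap for general estimators from negative-spike sparse PCA. These results concern ill-conditioned designs. Our bandit instances have a well-conditioned Gram matrix, and the learner can buy well-conditioned samples. The main task in our reduction is to simulate those samples without knowing the parameter.

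We use several earlier ideas. Inverse gap weighting is due to [1, 11], and Lemma 2 adapts its epoch analysis from [22]. Separate estimators for forced and ordinary samples appear in [7], and a Lasso centered at a pilot estimate appears in [6]. The costly informative arm comes from [12], and we turn PCA samples into regression data as in [8, 14]. Our planted problem draws on angular synchronization [23], random key predistribution [10], and short secrets that point into large public tables [2].

Section 2 states the problem, Section 3 describes the algorithm, and Section 4 presents the results. The appendices contain the full proofs.

## 2 Problem Formulation

### 2.1 Model and Notation

In round $t\in[T]$, agent $i\in[N]$ sees a tuple of $K$ vectors in $\mathbb R^d$. The tuples are i.i.d. over agents and rounds, and their distribution is unknown. The agent selects one vector $A_t^i$ and observes
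$$y_t^i=\langle A_t^i,\theta^*\rangle+\omega_t^i .$$
The noise is centered and 1-sub-Gaussian given all preceding pulls and the current tuple and action. The regret of agent $i$ is
$$R_i(T)=\sum_{t=1}^T\mathbb E\Big[\max_{a\in[K]}\langle A^i_{t,a}-A_t^i,\theta^*\rangle\Big],$$
and the group regret is $\sum_iR_i(T)$.

**Notation.** We write $n=NT$, $S=\mathrm{supp}(\theta^*)$ and $\Sigma=\frac1K\sum_a\mathbb E[A_aA_a^\top]$. A policy $\pi$ maps a tuple to a distribution on its arms, and $\mathbb E_\pi$ averages over a fresh tuple and the vector $A$ chosen by $\pi$. The letter $C$ denotes a constant that may change between occurrences. An algorithm is *efficient* if it runs in time $\mathrm{poly}(d,K,n)$ on every input. It may be randomized.

### 2.2 Assumptions

The upper bound uses only the following two assumptions.

**Assumption 1 (Boundedness and sparsity).** Every arm satisfies $\|A\|_\infty\le1$. Moreover, $\|\theta^*\|_1\le1$ and $|S|\le s_0$.

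**Assumption 2 (Compatibility).** There is $\phi_0\in(0,1]$ such that $s_0\,x^\top\Sigma x\ge\phi_0^2\|x_S\|_1^2$ whenever $\|x_{S^c}\|_1\le3\|x_S\|_1$.

We put $\kappa_*=s_0/\phi_0^2$.

The first lower bound uses the following testing problem. Let $x\in\mathbb R^{p+1}$ have first coordinate $-1/\sqrt{k+1}$. Its other coordinates form a uniformly random $k$-sparse vector with nonzero entries $\pm1/\sqrt{k+1}$. One observes $W$ independent samples, all from $\mathcal N(0,I)$ or all from $\mathcal N(0,I-\vartheta xx^\top)$.

**Hypothesis 1 (Negative-spike sparse PCA [8]).** Fix $\delta\in(0,0.1]$. If $p\ge k$ and $W=o(\min\{p,k^{2-\delta}\})$, then for any $\vartheta\in(0,1)$, no polynomial-time test succeeds with probability $1-o(1)$.

This is the polynomial-time case of the assumption stated in [8], where it is supported by low-degree and statistical query bounds. As in [8], $\vartheta$ may depend on $k$. We take $1-\vartheta$ inverse polynomial in $k$.

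## 3 Algorithm

CRL combines two kinds of data. First, $k$ uniformly random pulls locate $\theta^*$ within an $\ell_1$ ball of radius about $s_0/\sqrt k$. Second, a Lasso centered at this estimate fits the remaining pulls. Its squared prediction error is about $s_0/\sqrt{kn}$, however ill-conditioned those pulls are. Inverse gap weighting then gives total regret about $k+n(s_0/\sqrt{kn})^{1/2}$, and the two terms balance at $k=s_0^{2/5}n^{3/5}$.

### 3.1 Centralized Framework with a Server Node

Let $L=\log(8d^2n^2)$ and $\delta(k)=\sqrt{2L/k}$. For a sample $\mathcal D$ of $k$ pulls and a center $c$, define
$$\mathrm{Lasso}(\mathcal D,c)\in\arg\min_{\|\theta\|_1\le1}\Big\{\frac1k\sum_{(A,y)\in\mathcal D}(y-\langle A,\theta\rangle)^2+4\delta(k)\|\theta-c\|_1\Big\}.$$
The algorithm takes a parameter $\kappa\ge1$, which is a guess for $\kappa_*$. Set
$$\varepsilon(x)=\min\{(K\kappa L/x)^{2/5},\,(K^2L/x)^{1/4}\}.$$
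Let $t_1$ be the least positive integer with $\varepsilon(Nt_1)\le1/4$, and put
$$t_m=2^{m-1}t_1,\qquad n_m=Nt_m,\qquad\varepsilon_m=\varepsilon(n_m),\qquad k_m=\lceil\varepsilon_mn_m\rceil .$$
Since $\varepsilon_mn_m\ge1$, we have $k_m\le2\varepsilon_mn_m\le n_m/2$.

> **Algorithm 1: Cooperative Recentered Lasso (CRL).** Set $\hat\theta_1=0$. Until round $T$, run epochs $m=1,2,\dots$ of $t_m$ rounds each.
>
> 1. Using shared randomness, designate a uniformly random set of $k_m$ of the epoch's $n_m$ agent–round pairs as exploratory.
> 2. In an exploratory pair, pull a uniformly random arm. Call these data $\mathcal U_m$.
> 3. In every other pair, use the following policy $\pi_m$. Let $\hat a$ maximize $\langle A_a,\hat\theta_m\rangle$. Pull each $a\ne\hat a$ with probability $\big(K+K\langle A_{\hat a}-A_a,\hat\theta_m\rangle/\varepsilon_m\big)^{-1}$, and pull $\hat a$ otherwise. Call these data $\mathcal P_m$.
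> 4. At the end of the epoch, the server computes $\tilde\theta_m=\mathrm{Lasso}(\mathcal U_m,0)$ and broadcasts $\hat\theta_{m+1}=\mathrm{Lasso}(\mathcal P_m,\tilde\theta_m)$.

Both estimators solve convex quadratic programs, so CRL is efficient. The server needs only each agent's sums $\sum AA^\top$ and $\sum yA$ for the two samples. There are at most $\log_2T+1$ synchronization rounds. We do not optimize the message length.

### 3.2 Decentralized Peer-to-Peer Framework

On a connected graph, the agents can flood these sums between epochs and compute the same estimates locally. Flooding takes $\mathrm{diam}$ rounds, where $\mathrm{diam}$ is the diameter of the graph. Playing arbitrarily during those rounds adds at most $2\,\mathrm{diam}\,(\log_2T+1)$ to the bound on each agent's regret.

## 4 Performance Analysis

### 4.1 Regret of CRL

**Theorem 1.** *Under Assumptions 1 and 2, every agent running CRL satisfies*
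$$R_i(T)\le C\,(1+\kappa_*/\kappa)\,T\,\varepsilon(NT)+C,$$
*where $C$ is universal. In particular, for $\kappa=\kappa_*$ the group regret is at most*
$$C\min\Big\{\Big(\frac{Ks_0L}{\phi_0^2}\Big)^{2/5}n^{3/5},\ (K^2L)^{1/4}n^{3/4}\Big\}+CN.$$

The choice $\kappa=1$ needs no knowledge of $s_0$ or $\phi_0$ and keeps the exponent $3/5$.

*Proof sketch.* There are two steps.

- **Accuracy of the Two Estimators:** Only the first estimator uses compatibility.

  **Lemma 1.** *With probability at least $1-1/n$, every completed epoch satisfies*
  $$\|\tilde\theta_m-\theta^*\|_1\le r_m:=\min\{56\kappa_*\delta(k_m),2\},$$
  $$\mathbb E_{\pi_m}\langle A,\hat\theta_{m+1}-\theta^*\rangle^2\le\mathcal E_m:=8r_m\,\delta(n_m-k_m).$$

- **Instantaneous Regret:** Let $G(\pi)=\mathbb E_\pi[\max_a\langle A_a-A,\theta^*\rangle]$. Define $e_1=2$ and $e_{m+1}=\frac3{20}e_m+3\varepsilon_m+15K\mathcal E_m/\varepsilon_m$.

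  **Lemma 2.** *If the conclusion of Lemma 1 holds in all epochs before $m$, then $G(\pi_m)\le2\varepsilon_m+e_m$.*

Appendix A proves the lemmas, and Appendix B sums over the epochs. ∎

### 4.2 A Computational Lower Bound

Let $\mathcal I(s_0,d)$ be the class of single-agent, two-armed instances in dimension $d$ that satisfy Assumption 1 and $\Sigma\succeq I/4$. They satisfy Assumption 2 with $\phi_0=1/2$.

Fix $\sigma\in(0,1)$. An algorithm *attains exponent $\lambda$ at sparsity $\sigma$* if its regret over $n$ rounds on $\mathcal I(\lfloor n^\sigma\rfloor,d)$ is at most $n^\lambda\log^C(dn)$, for some $C$, all $d$ and all large $n$. Exhaustive search attains $(1+\sigma)/2$. By Theorem 1, CRL attains
$$\lambda^*(\sigma)=\min\Big\{\frac{3+2\sigma}5,\ \frac34\Big\}.$$

**Theorem 2.** *Assume Hypothesis 1. If an efficient algorithm attains exponent $\lambda$ at sparsity $\sigma$, then $\lambda\ge\min\{\frac12+\sigma,\lambda^*(\sigma)\}$. In particular, $\lambda^*(\sigma)$ is the optimal efficient exponent for all $\sigma\in[1/6,1)$.*

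*Proof sketch.* The main step is an unconditional reduction.

- **From Low Regret to a Test:** A learner with small regret can tell whether a label vector is a sparse combination of the columns of a matrix.

  **Lemma 3.** *Let $W,n,s_0\to\infty$ and $\rho\to0$, with*
  $$W^2\le n,\qquad W^{5/4}n^{-1/4}\le s_0=o(n),\qquad\rho^2W\to\infty .$$
  *Suppose an efficient algorithm has regret at most $\rho^4\sqrt{Wn}$ over $n$ rounds on $\mathcal I(s_0,1+pn^5)$. Then there is a test, running in time $\mathrm{poly}(p,n)$ on inputs $X\in[-1,1]^{W\times p}$ and $z\in[-1,1]^W$, with two properties.*

  *(i) It accepts with probability $1-o(1)$ if $\|z\|_1\ge\rho W$ and some $u$ satisfies*
  $$\|u\|_0\le s_0/2,\qquad\|u\|_1\le\sqrt W/\rho,\qquad\|Xu-z\|_\infty\le1/n .$$

  *(ii) It accepts with probability $o(1)$ if $X$ and the $|z_i|$ are fixed and the signs of the $z_i$ are independent and uniform.*

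Appendix C applies this test to the samples of Hypothesis 1. ∎

**Remark 1.** One learner with $NT$ rounds can emulate $N$ agents, and our proofs allow the horizon to vary by a constant factor. The lower bounds therefore apply to the group regret of efficient cooperative protocols, however much they communicate.

### 4.3 All Sparsity Levels

Hypothesis 1 supplies vectors $u$ with slightly more than $\sqrt W$ nonzero entries, which causes the restriction $\sigma\ge1/6$. We now construct a problem with nearly the same $\ell_1$ norm and with sparsity an arbitrarily small power of $W$.

Fix an integer $h\ge2$ and let the integer $\nu$ tend to infinity. Put
$$\Gamma=4^h,\qquad\ell=\lceil\log_2\nu\rceil,\qquad D=\ell^{3\Gamma},\qquad q=4\ell^2D,\qquad w_i=\nu^{i+2},\qquad W=w_h .$$
Let $\eta_i=D^{-2}\nu^{-1/4}$ for $1\le i<h$, and let $\eta_h=D^{-2}W^{-1/4}$. Write $\mathbb T$ for the complex unit circle.

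**Public structure.** Take layers $V_0,\dots,V_h$ with $|V_i|=w_i$, and call the nodes of $V_0$ *roots*. Each node of $V_i$, $i\ge1$, has four numbered incoming edges. Their tails are independent and uniform in $V_{i-1}$. We write $e^-$ and $e^+$ for the tail and head of an edge $e$. The roots of a node are its ancestors in $V_0$, a root being its own only root. A node has at most $\Gamma$ roots.

For each root $r$, form $S_r\subseteq[q]$ by including each index independently with probability $\ell^{-3}$. For any node $v$, let $S_v$ be the intersection of the sets of its roots.

**Data.** The data consist of *labels* $Z_v\in\mathbb T$ for $v\in V_h$, and *table entries* $O_e[\alpha]\in\mathbb T$ for every edge $e$ and every address $\alpha\in\{0,1\}^{S_{e^-}}$. Under the null law $\mathbb Q$, all of them are independent and uniform.

Under the planted law $\mathbb P$, draw the following independently:

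- a uniform key $\mathsf k\in\{0,1\}^q$;
- a uniform $Z_v\in\mathbb T$ for every node, observed only in the last layer;
- a uniform angle $\varphi_v$ for every node outside $V_0$;
- for every edge, a jitter $J_e\in\mathbb T$ whose argument is uniform in $[-W^{-6},W^{-6}]$.

Assign to the four edges entering $v\in V_i$ the four numbers
$$R_e=e^{-\mathrm i\varphi_v\pm\mathrm i\arccos(\frac{\eta_i}2\cos\varphi_v)},\qquad R_e=\mathrm i\,e^{-\mathrm i\varphi_v\pm\mathrm i\arccos(\frac{\eta_i}2\sin\varphi_v)} .$$
They lie in $\mathbb T$ and sum to $\eta_i$. Plant one entry in each table,
$$O_e[\mathsf k|_{S_{e^-}}]=Z_{e^+}R_eJ_e\overline{Z_{e^-}},$$
and leave all other entries independent and uniform.

By Chernoff's bound, with probability $1-o(1)$ every root satisfies $2D/\ell\le|S_r|\le8D/\ell$. The data then have size $2^{\Theta(D/\ell)}$.

**Hypothesis 2 (Layered phases).** For every fixed $h$, no algorithm that receives the public structure and the data, and runs in time polynomial in their size, distinguishes $\mathbb P$ from $\mathbb Q$ with probability $1-o(1)$.

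**Theorem 3.** *Assume Hypothesis 2. For every $\sigma\in(0,1)$, the optimal efficient exponent at sparsity $\sigma$ is $\lambda^*(\sigma)$. In particular, for any $\epsilon>0$, no efficient algorithm has regret $\mathrm{poly}(s_0,\log d)\,n^{3/5-\epsilon}$ on all classes $\mathcal I(s_0,d)$.*

The proof, in Appendix C, combines Lemma 3 with the following fact.

**Lemma 4.** *There is a polynomial-time map from the public structure and data to $X\in[-1,1]^{W\times p}$ and $z\in[-1,1]^W$, with $p\le2^{9D/\ell}$ with probability $1-o(1)$. Under $\mathbb Q$, the signs of $z$ are independent and uniform given $X$ and the $|z_i|$. Under $\mathbb P$, with probability $1-o(1)$, we have $\|z\|_1\ge W/2$ and some $u$ satisfies*
$$\|u\|_0\le2\nu^2,\qquad\|u\|_\infty\le\sqrt W,\qquad\|Xu-z\|_\infty\le W^{-5}.$$

We support Hypothesis 2 with a lower bound against functions of low coordinate degree [13].

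**Theorem 4.** *Fix $h$. With probability $1-o(1)$ over the public structure,*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\mathrm{Var}_{\mathbb Q}f}$$
*holds uniformly over all finite sums $f$ of bounded functions, each of which depends on the labels and on at most $D$ table entries.*

**Remark 2.** For large $\nu$, the degree $D$ exceeds the logarithm of the input size raised to the power $1+1/(3\Gamma)$. This is the range usually taken as evidence against polynomial-time tests [13]. It does not prove Hypothesis 2, and general forms of the low-degree conjecture have counterexamples [9, 18]. Theorems 1 and 2 do not use this subsection.

## 5 Conclusion

Under compatibility alone, cooperating agents can efficiently achieve group regret $\tilde{\mathcal O}(\min\{s_0^{2/5}n^{3/5},n^{3/4}\}+N)$ without recovering the support. This rate is optimal among efficient algorithms for $s_0\ge n^{1/6}$ under Hypothesis 1, and at every polynomial sparsity level under Hypothesis 2. Under the latter, the $\sqrt T$ guarantees for Lasso bandits need some assumption beyond compatibility, and they need it for computational reasons. It remains open to obtain Theorem 3 from a standard assumption, to determine the optimal dependence on $K$ and $\phi_0$, and to shorten the messages.

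## A Proof of Lemmas

### A.1 Proof of Lemma 1

Condition on the past and on the set of exploratory pairs. Consider either sample of an epoch, let $k$ be its size, and write $\delta=\delta(k)$. Its vectors are i.i.d. with some second moment matrix $\Sigma'$. Let $\hat\Sigma$ be the empirical version. The sub-Gaussian martingale bound and Hoeffding's inequality give
$$\Big\|\frac1k\sum\omega A\Big\|_\infty\le\delta,\qquad\max_{j,j'}|\hat\Sigma_{jj'}-\Sigma'_{jj'}|\le\delta,$$
except with probability $4d^2e^{-L}$. There are at most $2n$ samples, so these bounds all hold with probability at least $1-1/n$.

Let $\hat\theta=\mathrm{Lasso}(\mathcal D,c)$ and $v=\hat\theta-\theta^*$. Since $\theta^*$ is feasible,
$$0\le v^\top\hat\Sigma v\le2\delta\|v\|_1+4\delta\big(\|\theta^*-c\|_1-\|\hat\theta-c\|_1\big).\tag{1}$$
Since $\|v\|_1\le2$, we also have
$$v^\top\Sigma'v\le v^\top\hat\Sigma v+\delta\|v\|_1^2\le v^\top\hat\Sigma v+2\delta\|v\|_1.\tag{2}$$

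For $\mathcal U_m$, we have $c=0$ and $\Sigma'=\Sigma$. The right side of (1) is at most $6\delta\|v_S\|_1-2\delta\|v_{S^c}\|_1$. Hence $\|v_{S^c}\|_1\le3\|v_S\|_1$, and (2) gives $v^\top\Sigma v\le14\delta\|v_S\|_1$. Assumption 2 yields $\|v\|_1\le4\|v_S\|_1\le56\kappa_*\delta$.

For $\mathcal P_m$, we have $\|\theta^*-c\|_1\le r_m$ and $\|\hat\theta-c\|_1\ge\|v\|_1-r_m$. The right side of (1) is at most $8\delta r_m-2\delta\|v\|_1$. By (2), $v^\top\Sigma'v\le8\delta r_m$. ∎

### A.2 Proof of Lemma 2

Define $G_m$ like $G$, with $\hat\theta_m$ in place of $\theta^*$. We show by induction that every policy satisfies
$$G(\pi)\le2G_m(\pi)+e_m,\qquad G_m(\pi)\le2G(\pi)+e_m.\tag{3}$$
For $m=1$, this follows from $G_1=0$ and $0\le G\le2$.

Assume (3) for $m$, and let $E(\pi)=\mathbb E_\pi|\langle A,\hat\theta_{m+1}-\theta^*\rangle|$. Every arm, including $\hat a$, satisfies
$$1/\pi_m(a)\le K+K\langle A_{\hat a}-A_a,\hat\theta_m\rangle/\varepsilon_m .$$
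Cauchy–Schwarz and the inequality $\sqrt{xy}\le x/20+5y$ therefore give
$$E(\pi)\le\sqrt{(\varepsilon_m+G_m(\pi))\,K\mathcal E_m/\varepsilon_m}\le\frac{G(\pi)}{10}+\frac{e_{m+1}}3 .$$
Let $\pi^*$ and $\hat\pi$ be greedy for $\theta^*$ and $\hat\theta_{m+1}$. Then
$$G(\pi)\le G_{m+1}(\pi)+E(\pi)+E(\pi^*)\le G_{m+1}(\pi)+\tfrac1{10}G(\pi)+\tfrac23e_{m+1},$$
$$G_{m+1}(\pi)\le G(\pi)-G(\hat\pi)+E(\pi)+E(\hat\pi)\le\tfrac{11}{10}G(\pi)+\tfrac23e_{m+1}.$$
These imply (3) for $m+1$.

Finally, each arm contributes at most $\varepsilon_m/K$ to $G_m(\pi_m)$. So $G_m(\pi_m)\le\varepsilon_m$, and (3) gives the claim. ∎

### A.3 Proof of Lemma 3

Put $H=\sqrt{Wn}$, $\Delta=\rho^2\sqrt{W/n}$ and $\beta=H^{-1/2}$. Index the features by $0$ and by triples $(j,g,l)\in[p]\times[n]\times[n^4]$. Let $\bar X_i$ have coordinate $0$ equal to zero and coordinate $(j,g,l)$ equal to $X_{ij}$. Thus each column of $X$ has many copies.

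**The test.** Run the algorithm for $n$ rounds with rewards in $\{\pm1\}$. Each round is independently of one of two types, with equal probability.

- In a *row round*, draw $i_t$ uniformly from $[W]$ and offer the arms $\pm\bar X_{i_t}$. If the sign $a_t$ is chosen, the reward has mean $\Delta a_tz_{i_t}$.
- In a *probe round*, offer the zero vector, with mean reward $0$, and the *probe* $(1,\xi_t)$, with mean reward $-1/2$. Here $\xi_t$ has independent uniform $\pm1$ entries.

Stop and reject if the algorithm requests more than $H$ probes. Otherwise, accept if every row index occurs at most $n/W$ times and
$$\Psi:=\sum_{\text{row rounds}}a_tz_{i_t}\ge\rho n/4 .$$

**Proof of (ii).** Let $P_0$ be the law obtained when row rewards are fair coins. Under $P_0$, the transcript is independent of the signs of $z$. Given a transcript that meets the occurrence condition, $\Psi$ is a sum of $W$ independent symmetric terms, each at most $n/W$ in absolute value. Hoeffding's inequality gives $P_0(\text{accept})\le e^{-\rho^2W/32}$.

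The likelihood ratio of the actual law to $P_0$ is the product of $1+y_t\Delta a_tz_{i_t}$ over the row rounds. Its second moment under $P_0$ is at most $(1+\Delta^2)^n\le e^{\rho^4W}$. By Cauchy–Schwarz, the test accepts with probability at most $\exp(\rho^4W/2-\rho^2W/64)=o(1)$.

**Proof of (i).** We construct a valid bandit instance on which the test would accept, and then show that the simulation is close to it in total variation.

*Step 1: the instance.* Split each nonzero $\Delta u_j$ into $\lceil\Delta|u_j|/\beta\rceil$ equal pieces. Place piece number $g$ at coordinate $(j,g,l)$ of $\theta^*$, with $l$ uniform and independent for each piece. Set $\theta^*_0=-1/2$, and set all other coordinates to zero. We have
$$\Delta\|u\|_1\le\rho W/\sqrt n\le\rho,\qquad\Delta\|u\|_1/\beta\le\rho W^{5/4}n^{-1/4}\le\rho s_0 .$$
Eventually, therefore, $\|\theta^*\|_1\le3/4$ and $\|\theta^*\|_0\le1+s_0/2+\rho s_0\le s_0$. The probes alone give $\Sigma\succeq I/4$. So these contexts, with $\pm1$ rewards of mean $\langle A,\theta^*\rangle$, form an instance of $\mathcal I(s_0,1+pn^5)$ for every placement.

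*Step 2: acceptance on this instance.* Each probe costs at least $1/4$. The expected number of probes is thus at most $4\rho^4H$, and the run is stopped with probability $o(1)$.

Let $z'=Xu$. The regret in row rounds is $\Delta\sum(|z'_{i_t}|-a_tz'_{i_t})$, and its expectation is at most $\rho^4H=\Delta\rho^2n$. By Markov's inequality, the sum is $o(\rho n)$ with probability $1-o(1)$. Replacing $z'$ by $z$ changes the sum by at most $2$.

By Chernoff's bound, with probability $1-o(1)$ we have $\sum|z_{i_t}|\ge\rho n/3$, and every row index occurs at most $n/W$ times. The latter uses $n\ge W^2$. Hence the test accepts with probability $1-o(1)$.

*Step 3: the probes do not reveal the pieces.* Remove the pieces from the mean probe reward one at a time, leaving the row rewards unchanged. We claim that each removal changes the law of the stopped transcript by at most $2/n$ in total variation.

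Consider a piece of value $\beta'$, with $|\beta'|\le\beta$, in group $(j,g)$. Condition on the positions of all other pieces, and write $\xi_{t,l}$ for coordinate $(j,g,l)$ of $\xi_t$. Let $P_1$ be the law after the removal, and let $\mu_t\in[-3/4,3/4]$ be its mean probe reward. If $I$ is the set of rounds in which a probe is pulled, the likelihood ratio of the law before the removal to $P_1$ is
$$\Lambda_I=n^{-4}\sum_{l=1}^{n^4}\prod_{t\in I}(1+c_t\xi_{t,l}),\qquad c_t=\frac{\beta'y_t}{1+y_t\mu_t},\qquad|c_t|\le4\beta\le1 .$$

The set $I$ is adaptive, so we bound $\Lambda_I$ for all sets at once. Under $P_1$, generate in advance the round types, the contexts, and a potential reward $y_t$ for every probe. The array $(\xi_{t,l})$ is independent of the round types and of $(\mu_t,y_t)_t$. Condition on those, and fix a set $I$ of at most $H$ probe rounds. The $n^4$ products are then i.i.d. and nonnegative, with mean one and second moment at most $(1+16\beta^2)^H\le e^{16}$.

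For $M$ i.i.d. nonnegative variables $Y$ of mean one, the average is at most $1-x$ with probability at most $\exp(-Mx^2/(2\mathbb EY^2))$. This follows from $e^{-y}\le1-y+y^2/2$ for $y\ge0$. A union bound over at most $2^n$ sets $I$ now bounds the total variation distance by
$$\mathbb E_{P_1}(1-\Lambda_I)_+\le\frac1n+2^n\exp\Big(-\frac{n^2}{2e^{16}}\Big)\le\frac2n$$
for large $n$, as claimed.

Removing all pieces costs at most $2s_0/n=o(1)$. Replacing $z'$ by $z$ in the row rewards costs at most $\Delta=o(1)$, by coupling. The resulting process is the simulation run by the test. ∎

### A.4 Proof of Lemma 4

For $v\in V_h$, a root $r$ and $\alpha\in\{0,1\}^{S_r}$, define
$$M_{v,(r,\alpha)}=\Gamma^{-1}\sum_{\text{paths }r\to v}\ \prod_{e\in\text{path}}O_e[\alpha|_{S_{e^-}}].$$
This is well defined because $S_{e^-}\subseteq S_r$ along such a path. Exactly $\Gamma$ paths lead from $V_0$ to $v$, so all entries have modulus at most one. Put $X=[\mathrm{Re}\,M,\,-\mathrm{Im}\,M]$ and $z_v=\mathrm{Re}\,Z_v$. With probability $1-o(1)$, we have $p\le2\nu^22^{8D/\ell}\le2^{9D/\ell}$.

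Under $\mathbb Q$, the labels are independent of the tables, which gives the claim about signs. Under both laws the labels are i.i.d. with $\mathbb E|z_v|=2/\pi$, which gives the claim about $\|z\|_1$.

Under $\mathbb P$, first ignore the jitters. The phases $Z$ telescope along each path, and the $R_e$ entering a node of layer $i$ sum to $\eta_i$. Therefore
$$\sum_{r\in V_0}M_{v,(r,\mathsf k|_{S_r})}Z_r=Z_v/b,\qquad b:=\frac{\Gamma}{\eta_1\cdots\eta_h}=\Gamma D^{2h}\nu^{-3/4}\sqrt W .$$
For large $\nu$, we have $b\le\sqrt W$. The jitters change the left side by at most $hW^{-6}$. Let $u$ have entries $b\,\mathrm{Re}\,Z_r$ and $b\,\mathrm{Im}\,Z_r$ in the two columns indexed by $(r,\mathsf k|_{S_r})$, and zeros elsewhere. Then $\|u\|_0\le2\nu^2$, $\|u\|_\infty\le b$ and $\|Xu-z\|_\infty\le bhW^{-6}=o(W^{-5})$. ∎

## B Proof of Theorem 1

If $T<t_1$, then $\varepsilon(n)>1/4$ and the trivial bound $2T$ suffices. Assume $T\ge t_1$. The function $x\varepsilon(x)$ is increasing, so the minimality of $t_1$ gives $t_1\le1+4T\varepsilon(n)$. The products $t_m\varepsilon_m$ grow by a factor of at least $2^{3/5}$ per epoch, and the last epoch has $t_m\le2T$. Hence
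$$\sum_mt_m\varepsilon_m\le CT\varepsilon(n).$$

Since $\varepsilon_mn_m\le k_m\le n_m/2$,
$$\mathcal E_m\le C\min\Big\{\frac{\kappa_*L}{n_m\sqrt{\varepsilon_m}},\ \sqrt{\frac L{n_m}}\Big\}.$$
By the definition of $\varepsilon_m$, either $K\kappa L/n_m=\varepsilon_m^{5/2}$ or $K\sqrt{L/n_m}=\varepsilon_m^2$. In both cases,
$$K\mathcal E_m/\varepsilon_m\le C(1+\kappa_*/\kappa)\,\varepsilon_m .$$
Multiply the recursion for $e_{m+1}$ by $t_{m+1}=2t_m$ and sum over the epochs. This gives
$$\frac7{10}\sum_mt_me_m\le2t_1+C(1+\kappa_*/\kappa)\sum_mt_m\varepsilon_m .$$

A given pull in epoch $m$ is exploratory with probability at most $2\varepsilon_m$, and every pull has regret at most $2$. By Lemmas 1 and 2, its expected regret is at most $6\varepsilon_m+e_m+2/n$. Summing over the pulls of one agent proves the theorem. ∎

## C Proof of Theorems 2 and 3

For Theorem 2, let $\zeta=\min\{2\sigma,(1+4\sigma)/5,1/2\}$. For Theorem 3, let $\zeta=\min\{(1+4\sigma)/5,1/2\}$. In both cases, the claimed lower bound is $(1+\zeta)/2$.

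Suppose an efficient algorithm attains the exponent $(1+\zeta)/2-\epsilon$. We may take the constant $\epsilon>0$ as small as we wish. Given $W$, set
$$n=\lceil W^{1/(\zeta-\epsilon)}\rceil,\qquad s_0=\lfloor n^\sigma\rfloor,\qquad\rho=n^{-\epsilon/10}.$$
For large $W$, the bound $\zeta\le1/2$ gives $W^2\le n$, and the bound $\zeta\le(1+4\sigma)/5$ gives $W^{5/4}n^{-1/4}\le s_0$. Also $\rho^2W\to\infty$. If $\log p=n^{o(1)}$, the regret in dimension $1+pn^5$ is at most
$$n^{-\epsilon/2+o(1)}\sqrt{Wn}\le\rho^4\sqrt{Wn}.$$
So Lemma 3 provides a test.

In both applications below, it suffices to read real inputs to $\mathcal O(\log n)$ bits, rounding toward zero. This preserves sign symmetry and the required error bounds.

**Theorem 2.** Take $k=\lceil\sqrt W\,n^{\epsilon/20}\rceil$, $p=k^3$ and $\vartheta=1-n^{-4}$. Then $W=o(\min\{p,k^{2-\delta}\})$ for a small constant $\delta>0$. Eventually $k\le\sqrt W/\rho$, and $k\le s_0/2$ because $\zeta\le2\sigma$.

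Arrange the $W$ samples as rows, divide by $\log W$, and clip the entries to $[-1,1]$. Let $z$ be the first column and $X$ the remaining columns. Under the null law, part (ii) of Lemma 3 applies.

Under the planted law, with probability $1-o(1)$ no entry is clipped and $\|z\|_1\ge\rho W$. Let $u=\sqrt{k+1}\,(x_2,\dots,x_{p+1})$, so that $\|u\|_0=\|u\|_1=k$. Before clipping, the entries of $Xu-z$ are centered Gaussians with variance at most $(k+1)n^{-4}\le n^{-3}$. Thus $\|Xu-z\|_\infty=o(1/n)$ with probability $1-o(1)$, and part (i) applies. The test runs in polynomial time, contradicting Hypothesis 1.

**Theorem 3.** Here $\zeta>1/5$, so $n\le W^5$ for small $\epsilon$. Choose $h\ge2$ with $2/(h+2)<\min\{\sigma,\epsilon/10\}$, and take $W=\nu^{h+2}$. The vector $u$ of Lemma 4 eventually satisfies
$$\|u\|_0\le2\nu^2\le s_0/2,\qquad\|u\|_1\le2\nu^2\sqrt W\le\sqrt W/\rho,\qquad\|Xu-z\|_\infty\le1/n .$$
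Moreover, $\log p$ is polylogarithmic in $n$. The test of Lemma 3 therefore distinguishes $\mathbb P$ from $\mathbb Q$ in time $2^{\mathcal O(D/\ell)}$, contradicting Hypothesis 2.

Theorem 1 gives the matching upper bounds. The last sentence of Theorem 3 follows by taking $\sigma$ sufficiently small. ∎

## D Proof of Theorem 4

For a set $F$ of edges, let $a_v$ and $b_v$ be the in-degree and out-degree of $v$ in $F$. Products over nodes range over the nodes that meet $F$, and $i=i(v)$ is the layer of $v$. Call $F$ *admissible* if $1\le|F|\le D$ and no node outside $V_h$ has $a_v+b_v=1$. Put $S(F)=\bigcup_{e\in F}S_{e^-}$.

### D.1 Fourier expansion

Products of integer powers of the data form an orthonormal basis of $L^2(\mathbb Q)$. Let $\mathrm{Adv}^2$ be the sum of $|\mathbb E_{\mathbb P}\chi|^2$ over the nonconstant such products $\chi$ that involve at most $D$ table entries. By Parseval and Cauchy–Schwarz, it suffices to prove that $\mathrm{Adv}^2=o(1)$ with probability $1-o(1)$.

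Given the key, $\chi$ has mean zero unless all its table entries are planted. So $\chi$ must use one address on each edge of some set $F$, and these addresses must come from a single assignment to $S(F)$. There are $2^{|S(F)|}$ assignments, and the key matches each with probability $2^{-|S(F)|}$.

Let $m_e\ne0$ be the exponent on edge $e$. Averaging over the phases $Z_v$ determines the exponents of the labels. It also forces every $v\notin V_h$ to be *balanced*, meaning $\sum_{e^+=v}m_e=\sum_{e^-=v}m_e$. In particular, $F$ must be admissible. Hence
$$\mathrm{Adv}^2=\sum_{F\text{ admissible}}2^{-|S(F)|}\mu(F),$$
where
$$\mu(F)=\sum_{m:F\to\mathbb Z\setminus\{0\}}\ \prod_{e\in F}|\mathbb EJ_e^{m_e}|^2\ \prod_v\Big|\mathbb E\prod_{e\in F:\,e^+=v}R_e^{m_e}\Big|^2\ \prod_{v\notin V_h}\mathbf 1\{v\text{ balanced}\}.\tag{4}$$

### D.2 The mass of one edge set

Let $e$ enter layer $i$. The argument of $R_e$, as a function of $\varphi_{e^+}$, winds once around the circle and has derivative within $\eta_i$ of $-1$. Thus $R_e$ has a density within $2\eta_i$ of one with respect to the uniform law. Parseval's identity gives
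$$\sum_{m\ne0}|\mathbb ER_e^m|^2\le4\eta_i^2,\qquad\sum_m|\mathbb E[YR_e^m]|^2\le2\ \text{ whenever }|Y|\le1,\qquad\sum_m|\mathbb EJ_e^m|^2=\pi W^6.\tag{5}$$

Let $F'$ consist of the edges of $F$ whose head has $a_v\ge2$. Ignoring directions, repeatedly delete from $F'$ an edge that has an endpoint of degree one. Call what remains $\mathrm{core}(F)$. We claim that
$$\mu(F)\le2^{|F|}\,(\pi W^6)^{|\mathrm{core}(F)|}\prod_{v:\,a_v=1}4\eta_{i(v)}^2.\tag{6}$$

Let $e_1,e_2,\dots$ be the deleted edges in order, and let $v_1,v_2,\dots$ be the corresponding endpoints of degree one. These nodes are distinct. In (4), keep the following factors and bound all others by one:

- $|\mathbb ER_e^{m_e}|^2$ for $e\in F\setminus F'$;
- $|\mathbb EJ_e^{m_e}|^2$ for $e\in\mathrm{core}(F)$;
- for each $v_j$, its balance indicator if $v_j\notin V_h$, and its $R$-factor if $v_j\in V_h$.

The factor kept for $v_j$ involves no edge deleted after $e_j$. Its sum over $m_{e_j}$ is at most $2$, either because balance determines $m_{e_j}$ or by the middle bound in (5). Sum over the deleted edges in reverse order, and then over the remaining edges using (5). This proves (6).

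### D.3 The cost of the key

With probability $1-o(1)$, the following holds for every $k\le D$ and all pairwise disjoint nonempty sets $B_1,\dots,B_k\subseteq V_0$ of size at most $\Gamma$:
$$\Big|\bigcup_{l\le k}\ \bigcap_{r\in B_l}S_r\Big|\ge k\ell^2.\tag{7}$$
Indeed, each index belongs to this union independently, with probability at least $1-(1-1/D)^k\ge k/(2D)$. The expected size is at least $2k\ell^2$, so (7) fails with probability at most $e^{-k\ell^2/4}$. A union bound over $k$ and the at most $\nu^{2\Gamma k}$ families finishes the argument.

Say that a set $B\subseteq V_0$ *marks* a node if it contains one of the node's roots. Given $F$, choose a maximal family of its tails with pairwise disjoint root sets, and let $B$ be the union of those sets. Then $B$ marks every tail of $F$, and (7) gives
$$1\le|B|\le\Gamma D,\qquad|S(F)|\ge|B|\,\ell^2/\Gamma.\tag{8}$$

### D.4 Counting marked edge sets

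Fix $1\le j\le\Gamma D$, and let $B$ be a uniformly random $j$-subset of $V_0$, independent of the graph. A *pattern* $F$ specifies at most $D$ numbered incoming edges and a tail for each. It occurs in the graph with probability $\prod_vw_{i(v)}^{-b_v}$. A node $v$ of $F$ is *anchored* if $v\in B$, or if some edge into $v$ outside $F$ has a marked tail. Put $\gamma=14\Gamma^2D/\nu^2$.

**Claim 1.** *For any set $Y$ of nodes of $F$, the probability that all of them are anchored, given that $F$ occurs, is at most $\gamma^{|Y|}$.*

*Proof.* Declare the nodes of $F$ seen, and process the nodes of $Y$ in turn. For a root, reveal whether it lies in $B$. For any other node, reveal its ancestry through the edges outside $F$. Stop each branch at a node already seen, and reveal whether each newly seen root lies in $B$.

Each step reveals at most $2\Gamma$ tails and tests at most $\Gamma$ roots, none of them revealed or tested before. At most $6\Gamma D$ nodes are ever seen. Given the past, a revealed tail is already seen with probability at most $6\Gamma D/\nu^2$, and a tested root lies in $B$ with probability at most $2\Gamma D/\nu^2$. The node can be anchored only if one of these events happens in its step, which has conditional probability at most $\gamma$. ∎

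For $1\le\Lambda\le\nu^{1/3}$, define node weights
$$x_v=\begin{cases}\gamma&a_v=0,\\ \Lambda^{-1}\nu^{-1/2}&a_v=1,\ v\notin V_h,\\ W^{-1/2}&a_v=1,\ v\in V_h,\\ 1&a_v\ge2.\end{cases}$$

**Claim 2.** *For large $\nu$, the sum of $\Pr[F\text{ occurs}]\prod_vx_v$ over admissible patterns with $g$ edges is at most $(C_hD^2/\Lambda)^g$, where $C_h$ depends only on $h$.*

*Proof.* A *shape* consists of at most $2g$ numbered nodes, their layers, and the endpoints and number of each edge. There are at most $2g(h+1)^{2g}(16g^2)^g\le(C_hD^2)^g$ shapes. Each has at most $\prod_vw_{i(v)}$ placements in the layers, so it contributes at most $\prod_vx_vw_i^{1-b_v}$.

Multiply this by $\prod_v(\Lambda\sqrt{w_{i+1}})^{b_v}(\Lambda\sqrt{w_i})^{-a_v}$, which equals one because the two factors of each edge cancel. The result is
$$\Lambda^{-g}\prod_vx_v\,w_i^{1-a_v/2}\big(\Lambda\sqrt{\nu/w_i}\big)^{b_v}.$$
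We have $\Lambda\sqrt{\nu/w_i}\le1$, and every factor in the product is at most one:

- If $a_v\ge2$, this is immediate.
- If $a_v=1$ and $v\in V_h$, the factor is $W^{-1/2}\sqrt W=1$.
- If $a_v=1$ and $v\notin V_h$, then $b_v\ge1$, and the factor is at most $x_v\Lambda\sqrt\nu=1$.
- If $a_v=0$, then $b_v\ge2$, and the factor is at most $\gamma\Lambda^2\nu\le14\Gamma^2D\nu^{-1/3}\le1$. ∎

### D.5 Completing the proof

**Cores are small.** Suppose $B$ marks every tail of $F$. Every node of $\mathrm{core}(F)$ has degree at least two in the core. Moreover, every node with in-degree at most one in the core is anchored with respect to the core. If its in-degree is zero, this holds because it is a marked tail. If its in-degree is one, it has a second incoming edge in $F$, and the tail of that edge is marked.

Apply Claims 1 and 2 with $\Lambda=\nu^{1/3}$. Here $\gamma\le\nu^{-5/6}$ for large $\nu$, and a last-layer node of a core has in-degree at least two. For a random $j$-set $B$, the expected number of occurring patterns with $g$ edges and the two properties above is therefore at most
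$$(C_hD^2\nu^{-1/3})^g\le\nu^{-g/4}.$$
There are at most $\nu^{2j}$ sets of size $j$, and $\sum_{j\ge1}\nu^{2j}\sum_{g\ge12j}\nu^{-g/4}=o(1)$. So, with probability $1-o(1)$,
$$|\mathrm{core}(F)|\le12|B|\tag{9}$$
for every admissible $F$ and every $B$ of size at most $\Gamma D$ that marks its tails.

**Summation.** Let $\Xi_B$ be the sum of $2^{|F|}\prod_{v:\,a_v=1}4\eta_{i(v)}^2$ over the admissible edge sets $F$ whose tails are all marked by $B$. In such a set, every node with $a_v=0$ is anchored. With $\Lambda=D^3$, our choice of $\eta_i$ gives $4\eta_{i(v)}^2\le x_v$ whenever $a_v=1$. Claims 1 and 2 therefore give, for a random $j$-set $B$,
$$\mathbb E\,\Xi_B\le\sum_{g\ge1}(2C_h/D)^g\le1 .$$

On the events (7) and (9), the bounds (6) and (8) imply
$$\mathrm{Adv}^2\le\sum_{j=1}^{\Gamma D}2^{-j\ell^2/\Gamma}(\pi W^6)^{12j}\sum_{|B|=j}\Xi_B .$$
The expectation of the right side is at most
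$$\sum_{j\ge1}\Big(\nu^2(\pi W^6)^{12}\,2^{-\ell^2/\Gamma}\Big)^j .$$
This is $o(1)$, because $\log W=\mathcal O(\ell)$ for fixed $h$. Markov's inequality completes the proof. ∎
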